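# On the Optimal Error Probability of Exact Feature Screening with Bounded Energy Distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Roy, Sarkar, Dutta and Ghosh (2022) screen features in binary classification by cutting the sorted energy distances at their largest ratio. They state an exponential bound on the probability of missing the exact signal set. For bounded kernels, we determine how small this probability can be.

Among methods that retain all signals under a signal-strength assumption of their form, we find the best error exponent, including its constant. The lower bound applies when a least favourable, non-degenerate noise feature is independent of the other features. A step-down rule attains it under any dependence. For signals of fixed strength and $\log d\asymp n^\beta$, the optimum under their assumption is $\exp(-n^{(3+\beta)/4+o(1)})$. No single method achieves the stated rate $\exp(-n^{1-o(1)})$.

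We also prove that gaps between noise energies have an exponential tail that is free of the dimension and of the dependence between features. For the ratio rule on the upper half of the plug-in energies, this replaces an unverified noise assumption by non-degeneracy of the marginals. For comparable signals, and with a small floor on the energies, it gives the exact order of the rule's worst-case error exponent.

## 1 Introduction

A screening method ranks the features and then decides how many to keep. It has the *sure screening property* (SSP) of Fan and Lv (2008) if it keeps every signal with probability tending to one. It has the *exact screening property* (ESP) if it also discards every noise feature. A popular tuning-free choice is to cut the sorted statistics at the largest ratio of neighbours (Huang, Li and Wang, 2014; Ni and Fang, 2016).

Roy et al. (2022) applied this idea to marginal energy distances and called the method MarS. Their Theorem 2 asserts ESP, with an explicit error bound, under two assumptions. The first, A1, restricts the spread of the signal strengths. The second, A2, restricts the ratios between the sorted noise statistics, and they check it by simulation. For signals of fixed strength, their bound is $\exp(-n^{1-o(1)})$, where $n$ is the sample size. The following example shows why this is too much to ask.

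**Example 1.** The two classes are $N_7(\mathbf 0,\mathbf I)$ and $N_7((1,1,1,1,\theta,0,0)^\top,\mathbf I)$, where $\theta=0$ or $\theta=n^{-1/10}$.

Both versions satisfy A1 and A2, and the log-likelihood ratio between them has order $n^{4/5}$. A method that finds the fifth feature when it is a signal must therefore keep it with probability at least $\exp(-Cn^{4/5})$ when it is noise.

A second difficulty is that dependence can split the noise statistics into groups.

**Example 2.** Let $U,U',V',V_1,V_2,\dots$ be independent and uniform on $\{0,1\}$. Of $d$ features, one is a signal and is independent of the rest. In both classes, $[d/4]$ noise features equal $2U+V_k$, and the others equal $2U'+V'$. A tiny independent jitter, specified in the Appendix, makes the distributions absolutely continuous.

A chance difference between the classes in $U$ lifts the whole first group at once. The resulting gap inside the noise competes with the true gap.

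Sharp signal thresholds for exact recovery are known in the Gaussian sequence model (Butucea et al., 2018). Our question is how fast the error decays above the threshold when the signal strength is unknown. The closest earlier idea comes from order estimation, where Stein's lemma shows that a consistent estimator cannot overestimate with probability $e^{-cn}$ (Finesso, Liu and Narayan, 1996; Gassiat and Boucheron, 2003). We use the same change of measure at the moderate deviation scale.

The work we know on gaps between dependent statistics concerns Gaussian vectors. Sood (2025), extending Gutmann and Maymin (1987), uses the gap at a fixed rank to verify a ranking when the covariance is known. Kozbur (2021) proves anti-concentration for a single order statistic, and the preprint arXiv:2612.44832 studies the distance between the largest and the $k$-th largest coordinates. Gaussian results do not apply directly to energy statistics in exponentially high dimension.

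This article makes three contributions, all for bounded kernels.

(a) We find the optimal error exponent under assumptions of type A1, with its constant, and a rule that attains it. The lower bound needs one independent noise feature.

(b) We find the exact error exponent of MarS for iid noise and comparable signals.

(c) We prove a finite-sample gap inequality that holds for any number of features and any dependence. It gives ESP of MarS without A2 when the noise marginals are non-degenerate. It also shows that, once a small floor is used, Example 2 is a worst case up to a constant in the exponent.

In (b) and (c), MarS uses plug-in energies and searches the upper half of the sorted list, and fewer than half of the features are signals.

The table compares error probabilities of the form $\exp(-n^{\kappa+o(1)})$. Here $\log d\asymp n^\beta$ with $0<\beta<1$, and all signal energies have order $n^{-a}$ with $0\le a<(1-\beta)/2$.

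| Method | Noise | $\kappa$ |
|---|---|---|
| Bound stated by Roy et al. | A2 | $1-2a$ |
| Best method with SSP under A1 | one independent feature with a fixed law | $(3+\beta)/4-a/2$ |
| MarS | iid with a fixed law | $(1+\beta-a)/2$ |
| MarS with a floor of order $1/n$ | least favourable | $\min\{(1-a)/2,\ 1-a-\beta\}$ |

Section 2 treats arbitrary methods, and Section 3 treats MarS. Paired features are considered in Section 4, and Section 5 discusses limitations. The Appendix contains the proofs.

## 2 Limits of Exact Screening

We observe independent random samples $\mathbf X_1,\dots,\mathbf X_{n_1}\sim\mathbf F$ and $\mathbf Y_1,\dots,\mathbf Y_{n_2}\sim\mathbf G$ from absolutely continuous distributions on $\mathbb R^d$, with $d\ge2$. Put $n=n_1+n_2$ and $m=n_1n_2/n$. In asymptotic statements, $n_1/n$ tends to a limit in $(0,1)$, and both $d$ and the model $(\mathbf F,\mathbf G)$ may vary with $n$.

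Let $\gamma:[0,\infty)\to[0,1]$ be continuous, with $\gamma(0)=0$ and a non-constant completely monotone derivative. An example is $\gamma(z)=1-e^{-z}$. By Schoenberg (1938), there is a continuous map $\phi$ into a separable Hilbert space such that $\|\phi(x)-\phi(y)\|^2=2\gamma(|x-y|^2)$. The energy distance of feature $k$ and its plug-in estimate are

$$
\mathcal E_k=\|E\phi(X_{1k})-E\phi(Y_{1k})\|^2,\qquad
\widehat{\mathcal E}_k=\Big\|\frac1{n_1}\sum_i\phi(X_{ik})-\frac1{n_2}\sum_j\phi(Y_{jk})\Big\|^2. \tag{1}
$$

We have $\mathcal E_k\le2$, and $\mathcal E_k=0$ exactly when the two marginals agree.

Roy et al. write down the unbiased estimate and treat it as positive. That estimate has mean zero on a noise feature, so we use (1), which is positive almost surely. The lower bounds of this section cover all methods, whichever estimate they use.

We use the following notation.

- $S=\{k:\mathcal E_k>0\}$ is the signal set, with $s=|S|\ge1$ and $t=d-s$.
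- $\mu=\min_{k\in S}\mathcal E_k$ is the weakest signal energy.
- $R\ge1$ is the largest ratio of consecutive sorted signal energies, with $R=1$ if $s=1$.
- For a noise feature $k$, $\lambda_k\in(0,1]$ is the largest eigenvalue of the covariance operator of $\phi(X_{1k})$.

Suppose that $\log d=O(n^\beta)$ with $0\le\beta<1$. The assumptions of Roy et al. are then as follows.

**A1.** $R=o(n^{\alpha_1}\mu)$ for some $0<\alpha_1<(1-\beta)/2$.

**A2.** The largest ratio of consecutive sorted sample energies of the noise features is $o_P(n^{\alpha_2}\mu)$ for some $0<\alpha_2<(1-\beta)/2$.

Their Theorem 2 states that, for some $b>0$, MarS satisfies

$$
P[\widehat S\ne S]=O\big(e^{-b(n^{1-2\alpha}-n^\beta)}\big)\quad\text{whenever }\max\{\alpha_1,\alpha_2\}\le\alpha<(1-\beta)/2. \tag{2}
$$

To obtain exact constants, we index the signal assumption by a positive sequence $\epsilon=\epsilon_n$.

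**A1($\epsilon$).** $\mu/\epsilon\to\infty$ and $\limsup\epsilon R/\mu<1$.

For $\epsilon=n^{-\alpha_1}$, this is the relaxed form of A1 given in their supplement. The optimal error depends on

$$
u_*=\max\{\sqrt{\epsilon\mu},\ \epsilon R\}.
$$

This is the smallest energy that one additional signal can have without violating $\epsilon R\le\mu$.

### 2.1 A Lower Bound for All Methods

**Theorem 1.** *Let $\log d=O(m\epsilon)$, and let $\widehat S$ be any method that has SSP along every sequence of models satisfying A1($\epsilon$). Consider a sequence with $\epsilon R/\mu\to0$. Suppose that some noise feature $k$ is independent of the other features in both classes, and that $\lambda_k$ is bounded away from zero. Then*

$$
P[\widehat S\neq S]\ \ge\ P[k\in\widehat S]\ \ge\ \exp\Big\{-(1+o(1))\frac{m u_*}{2\lambda_k}\Big\}.
$$

The bound holds at each such sequence, so it cannot be avoided by tailoring the method to one model.

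**Remark 1.** If $\mu$ were known, thresholding at $\mu/4$ would have error at most $d\,e^{-(1-o(1))m\mu/4}$, by (3) in the Appendix. Since $u_*=o(\mu)$, not knowing the signal strength changes the order of the exponent.

### 2.2 A Step-down Rule That Attains the Bound

Sort the sample energies as $\widehat{\mathcal E}_{[1]}\ge\dots\ge\widehat{\mathcal E}_{[d]}$. Call $j$ *admissible* if

$$
\widehat{\mathcal E}_{[j]}\ \ge\ \epsilon\,\max_{i<j}\ \widehat{\mathcal E}_{[i]}/\widehat{\mathcal E}_{[i+1]},
$$

where the empty maximum is 1. If $j$ is admissible, so is every smaller index. *Step-down screening* (StepS) keeps the top $j$ features for the largest admissible $j$, and keeps nothing if there is no such $j$.

**Theorem 2.** *Let $\log d=O(m\epsilon)$ and assume A1($\epsilon$). The dependence between features is arbitrary.*

*(a) StepS has ESP. Moreover, $P[S\not\subseteq\widehat S]\le e^{-cm\mu}$ for some $c>0$ and all large $n$.*

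*(b) Suppose also that $\epsilon R/\mu\to0$. If $\lambda\le1$ is bounded away from zero and $\lambda_k\le\lambda$ for every noise feature, then*

$$
P[\widehat S\ne S]\le\exp\Big\{-(1-o(1))\frac{mu_*}{2\lambda}\Big\}.
$$

StepS does not use $\lambda$, $\mu$, $R$ or $s$. By Theorem 1, its exponent is optimal whenever a noise feature with the largest $\lambda_k$ meets the conditions of that theorem.

**Corollary 1.** *Fix $0\le\beta<1$. In (a) and (b), let $\log d\asymp n^\beta$. Consider a sequence with $R=O(1)$ and $\mu\asymp n^{-a}$, where $0\le a<(1-\beta)/2$, and put $\kappa=(3+\beta)/4-a/2$.*

*(a) StepS with $\epsilon=\sqrt{\log d/n}$ has ESP under A1 alone. Along the given sequence, its error is eventually at most $\exp(-cn^\kappa)$.*

*(b) Suppose that some noise feature has a fixed law and is independent of the other features. Then every method with SSP under A1 has error at least $\exp(-n^{\kappa+o(1)})$.*

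*(c) No single method satisfies (2) along all sequences with $\log d=O(n^\beta)$ that obey A1 and A2.*

Thus, for methods with SSP under A1, the exponent $1-2a$ in (2) is unattainable when $a<(1-\beta)/6$ and can be improved when $a>(1-\beta)/6$.

**Remark 2.** In the proof of (2), the event excluded by A2 is given an arbitrarily small constant probability and is then dropped. The sample size needed for this depends on the constant, so that step cannot give a rate.

## 3 Error Probability of MarS

Write $\widehat{\mathcal E}_{(1)}\le\dots\le\widehat{\mathcal E}_{(d)}$. For a floor $\tau\ge0$, let

$$
\widehat t\in\operatorname*{arg\,max}_{[d/2]\le k<d}\ \frac{\widehat{\mathcal E}_{(k+1)}\vee\tau}{\widehat{\mathcal E}_{(k)}\vee\tau},
$$

and keep the $d-\widehat t$ features with the largest energies. We call this rule MarS when $\tau=0$. The restriction to the upper half is the one in Algorithm 1 of Roy et al. A positive floor plays the role of the ridge in Xia, Xu and Zhu (2015). Throughout this section, $s<d/2$.

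### 3.1 Independent Noise

**Theorem 3.** *Let the noise features be iid and independent of the signals, with a fixed law whose eigenvalue is $\lambda$. Suppose that $R=O(1)$, $\log d/\log n\to\infty$ and $m\mu/\log d\to\infty$. Then MarS satisfies*

$$
-\log P[\widehat S\ne S]=(1+o(1))\sqrt{\frac{m\mu\log d}{2\lambda}}.
$$

This is the exponent of Theorem 1 at $\epsilon_0=2\lambda\log d/m$, the typical size of the largest noise energy. A method can improve on it only by giving up SSP along some sequence that satisfies A1($\epsilon_0$).

### 3.2 Arbitrarily Dependent Noise

Independent noise energies fill the range below their maximum. The next result shows that no dependence structure can make a long gap at a given location likely.

Let $N_{(1)}\le\dots\le N_{(t)}$ be the sorted sample energies of the noise features. Put $M=N_{(t)}$ and

$$
L(\tau)=\max_{k<t}\frac{N_{(k+1)}\vee\tau}{N_{(k)}\vee\tau}.
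$$

**Theorem 4.** *For all $n_1$, $n_2$, $d$, $\mathbf F$, $\mathbf G$ and all $0\le u<v$,*

$$
P\big[M\ge v\text{ and no noise energy lies in }(u,v)\big]\le3e^{-m(v-u)/60}.
$$

*Consequently, for all $\tau>0$ and $K>1$,*

$$
P[L(\tau)\ge K]\le6\,\frac{K+1}{K-1}\,e^{-m\tau(K-1)/120}.
$$

Neither bound involves $d$. In particular, $L(1/m)=O_P(1)$ always holds, so A1 implies the floored version of A2.

The proof divides the sample space according to which noise features lie above a level in the middle of the gap. Each cell with at least one such feature has small probability, so most of its mass is near its boundary. A gap places the sample deep inside a cell. Since the cells are disjoint, adding these estimates costs nothing. The argument uses only bounded differences and a bound on the null means (Lemma 2), so it also covers the Kolmogorov filter of Mai and Zou (2013).

Let $\nu=E[M]$. This is at most $C\log d/m$, and it can be much smaller under strong dependence.

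**Theorem 5.** *The dependence between features is arbitrary.*

*(a) Suppose that the $\lambda_k$ are uniformly bounded away from zero and that*

$$
\frac{\mu}{R\,\{\nu+m^{-1}\log(2s)\}}\to\infty.
$$

*Then MarS has ESP, with no further restriction on $d$. The displayed condition follows from A1 when $\log d=O(n^\beta)$.*

*(b) Suppose that $R=O(1)$ and $m\mu/\log d\to\infty$, and put $\Gamma=\min\{\sqrt{m\mu},\ m\mu/\log d\}$. With floor $\tau=1/m$, the error is at most $e^{-c\Gamma}$ for some $c>0$ and all large $n$.*

*(c) In Example 2, let $d\to\infty$ and $m\mu/\log d\to\infty$. With floor $0$ or $1/m$, the error is at least $e^{-C\Gamma}$ for some $C$ and all large $n$.*

**Remark 3.** The scale $\nu$ in (a) cannot be lowered. Bounded differences give $\operatorname{Var}(\sqrt M)\le1/m$, so $M/\nu\to1$ in probability when $m\nu\to\infty$. If also $\limsup\mu/\nu<1$, then by (3) some noise feature outranks the weakest signal with probability tending to one. No cut of the sorted list is then exact.

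## 4 Extension to Paired Features

Suppose that there are no marginal signals, and call $\{i,j\}$ a signal if its bivariate laws differ between the classes. Its energy, based on $\gamma(\|x-y\|^2/2)$, again has the form (1).

The proofs of Theorems 2, 4, 5(a) and 5(b) use no independence between statistics. These results therefore hold, under the corresponding assumptions, for the list of all $\binom d2$ pairs. The signal pairs may overlap, and no matching step is needed.

The order $mu_*$ remains optimal. Suppose that features $i$ and $j$ have the same fixed law and are independent of each other and of the rest. Take a bounded non-constant function $f$ with mean zero under this law, and multiply the density of $\mathbf F$ by $1+\theta f(x_i)f(x_j)$. This changes no marginal and no pair other than $\{i,j\}$, whose energy becomes a positive constant times $\theta^2$. The log-likelihood ratio has mean and variance $O(n\theta^2)$. The proof of Theorem 1 then gives an error of at least $e^{-Cmu_*}$.

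## 5 Discussion

Assumption A1 determines how weak an additional signal may be, and this fixes the best possible error probability. Assumption A2 is unnecessary for StepS. For MarS, it can be replaced by a condition on the individual noise marginals.

Some questions remain open.

- Theorem 1 uses an independent noise feature. When there is none, a method that exploits the joint law may have a larger exponent.
- We bypass A2 rather than prove it as stated. Theorem 4 does not control ratios among energies far below $1/m$.
- The constants in Theorems 4 and 5 are not optimized, and unbounded choices of $\gamma$ are not covered.

## Appendix: Proofs and Mathematical Details

### A.1 Basic Bounds

We use three standard inequalities for independent variables.

- **Bounded differences** (Boucheron, Lugosi and Massart, 2013, Theorem 6.2). If changing the $i$-th variable changes $f$ by at most $c_i$, then $P[f\ge Ef+z]\le\exp(-2z^2/\sum c_i^2)$.
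- **Tensorization of entropy** (same book, Theorem 4.10). For $g\ge0$, put $\operatorname{Ent}(g)=E[g\log g]-Eg\log Eg$. Then $\operatorname{Ent}(g)\le\sum_iE\operatorname{Ent}_i(g)$, where $\operatorname{Ent}_i$ acts on the $i$-th variable alone.
- **Klein and Rio (2005, Theorem 1.1).** Let $\xi_i$ be centred vectors in a separable Hilbert space with $\|\xi_i\|\le b$. Put $Z=\|\sum\xi_i\|$ and $\sigma^2=\sup_{\|e\|\le1}\sum E\langle e,\xi_i\rangle^2$. Then $P[Z\ge EZ+z]\le\exp\{-z^2/(2\sigma^2+4bEZ+3bz)\}$.

Let $\Delta_k$ and $\widehat\Delta_k$ be the vectors inside the norms in (1). The range of $\phi$ has diameter at most $\sqrt2$, so $E\|\widehat\Delta_k-\Delta_k\|^2\le1/m$. Changing one observation moves $\widehat\Delta_k$ by at most $\sqrt2/n_1$ or $\sqrt2/n_2$, and the squares of these bounds sum to $2/m$. As in Gretton et al. (2012), it follows that

$$
P\big[\|\widehat\Delta_k-\Delta_k\|\ge m^{-1/2}+z\big]\le e^{-mz^2}. \tag{3}
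$$

For $0<\eta<1$, let $\Omega_\eta$ be the event that $|\widehat{\mathcal E}_k/\mathcal E_k-1|\le\eta$ for all $k\in S$. It holds if $\|\widehat\Delta_k-\Delta_k\|\le\eta\sqrt\mu/3$ for all $k\in S$. Therefore

$$
P[\Omega_\eta^c]\le3s\,e^{-\eta^2m\mu/36}, \tag{4}
$$

the bound being trivial when $\eta^2m\mu<36$. On $\Omega_\eta$, the sorted signal energies also have relative error at most $\eta$.

A union bound in (3) gives $\nu\le C\log d/m$. The variable $\sqrt M$ has the same bounded differences as each $\|\widehat\Delta_k\|$, and its mean is at most $\sqrt\nu$. Hence

$$
P[M>B]\le e^{-mB/4}\qquad\text{for }B\ge4\nu. \tag{5}
$$

For a noise feature, project $\widehat\Delta_k$ on a top unit eigenvector of the covariance operator. The projection has variance $\lambda_k/m$ and is a sum of independent centred terms bounded by $\sqrt2/m$. The Berry–Esseen theorem gives

$$
P[\widehat{\mathcal E}_k<z/m]\le C\lambda_k^{-1/2}(\sqrt z+m^{-1/2}). \tag{6}
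$$

The next lemma does not require absolute continuity.

**Lemma 1.** *Given $\eta,\lambda_0\in(0,1)$, there is a constant $C_0$ such that the following hold for every noise feature $k$ and every $u\in[C_0/m,\,1/C_0]$.*

*(a) If $\lambda\ge\max\{\lambda_k,\lambda_0\}$, then $P[\widehat{\mathcal E}_k\ge u]\le e^{-(1-\eta)mu/(2\lambda)}$.*

*(b) Let $\lambda_k\ge\lambda_0$, and let feature $k$ be independent of the others. Its two marginal laws can be changed, keeping the independence and leaving the other features unchanged, so that $\mathcal E_k=u$ and the new law $P'$ of the data satisfies*

$$
P'[D]\ge\tfrac12\quad\Longrightarrow\quad P[D]\ge e^{-(1+\eta)mu/(2\lambda_k)}\qquad\text{for every event }D.
$$

*(c) If $\lambda_k\ge\lambda_0$, then $P[\widehat{\mathcal E}_k\ge u]\ge e^{-(1+\eta)mu/(2\lambda_k)}$.*

**Proof.** (a) Apply the Klein–Rio inequality with $b=\sqrt2/m$, $\sigma^2=\lambda_k/m$, $EZ\le m^{-1/2}$ and $z=\sqrt u-m^{-1/2}$. We have $z^2\ge(1-2C_0^{-1/2})u$, and the denominator is at most $\{2\lambda+O(C_0^{-1/2})\}/m$.

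(b) Let $e$ be a top unit eigenvector, and put $f(x)=\langle e,\phi(x)-E\phi(X_{1k})\rangle$. Then $|f|\le\sqrt2$, $Ef=0$, $Ef^2=\lambda_k$ and $E[f\phi]=\lambda_ke$. Multiply the law of feature $k$ by $1+g_1$ in the first class and by $1+g_2$ in the second, where

$$
g_1=\frac{n_2\sqrt u}{n\lambda_k}f,\qquad g_2=-\frac{n_1\sqrt u}{n\lambda_k}f.
$$

Since $\|g_i\|_\infty=O(C_0^{-1/2})$, these are probability laws for large $C_0$. The new mean difference is $\sqrt u\,e$, so the energy is $u$.

We have $n_1Eg_1^2+n_2Eg_2^2=mu/\lambda_k$. By Taylor expansion, under $P'$ the log-likelihood ratio $\Lambda=\log(dP'/dP)$ has mean $\{1+O(C_0^{-1/2})\}mu/(2\lambda_k)$ and variance $O(mu/\lambda_k)$. Put $z=(1+\eta/2)mu/(2\lambda_k)$. For large $C_0$, Chebyshev's inequality gives $P'[\Lambda>z]\le1/4$. Thus

$$
P[D]\ge e^{-z}P'[D,\ \Lambda\le z]\ge e^{-z}/4,
$$

which proves (b).

(c) Apply (b) to feature $k$ alone, with energy $(1+\eta/3)u$ and with $\eta/3$ in place of $\eta$. After enlarging $C_0$, (3) gives $P'[\widehat{\mathcal E}_k\ge u]\ge1/2$. ∎

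### A.2 Proofs for Section 2

**Proof of Theorem 1.** The assumptions give $u_*=o(\mu)$ and $u_*/\epsilon\to\infty$. Hence $u_*\to0$ and $mu_*\to\infty$.

Fix $\eta\in(0,1)$, and perturb feature $k$ as in Lemma 1(b) with $u=(1+\eta)u_*$. For large $n$, the new model has $\mu'=u$ and $R'=\max\{R,\mu/u\}$. Therefore

$$
\frac{\epsilon R'}{\mu'}=\max\Big\{\frac{\epsilon R}u,\frac{\epsilon\mu}{u^2}\Big\}\le\frac1{1+\eta},\qquad\frac{\mu'}\epsilon\to\infty.
$$

The new sequence satisfies A1($\epsilon$), so SSP gives $P'[k\in\widehat S]\to1$. By Lemma 1(b),

$$
P[k\in\widehat S]\ge\exp\{-(1+\eta)^2mu_*/(2\lambda_k)\}
$$

for large $n$. Let $\eta\downarrow0$. Note that SSP was used only along these perturbed sequences. ∎

**Proof of Theorem 2.** We have $\log d=o(mu_*)$, and $u_*\le\mu$ for large $n$. Let $\widehat\mu$ and $\widehat R$ be the sample versions of $\mu$ and $R$, computed from the signals alone. Set $M=0$ if there is no noise.

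Fix $\eta<1/4$ so small that $\limsup\epsilon R/\mu<(1-\eta)^2/(1+\eta)$. On $\Omega_\eta$, for large $n$,

$$
\epsilon\widehat R\le\widehat\mu,\qquad\max\{\sqrt{\epsilon\widehat\mu},\ \epsilon\widehat R\}\ge(1-2\eta)u_*.
$$

If also $M<(1-\eta)\mu$, the signals occupy the top $s$ positions and $s$ is admissible, so $S\subseteq\widehat S$. By (3) and (4), these conditions fail with probability at most $e^{-cm\mu}$.

In this situation, $s+1$ can be admissible only if $M\ge\epsilon\max\{\widehat R,\widehat\mu/M\}$. This forces $M\ge(1-2\eta)u_*$. Hence

$$
P[\widehat S\ne S]\le3d\,e^{-\eta^2m\mu/36}+\sum_{k\notin S}P[\widehat{\mathcal E}_k\ge(1-2\eta)u_*].
$$

The right side tends to zero by (3), which proves (a).

In (b), $u_*=o(\mu)$, so the first term is negligible. Lemma 1(a) bounds the sum by $d\exp\{-(1-\eta)(1-2\eta)mu_*/(2\lambda)\}$. Let $\eta\downarrow0$. ∎

**Proof of Corollary 1.** (a) Here $\epsilon\asymp n^{-(1-\beta)/2}$, so A1 implies $\epsilon R/\mu\to0$. Apply Theorem 2 with $\lambda=1$. Along the given sequence, $mu_*\asymp n^\kappa$.

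(b) Take $\epsilon=n^{-\alpha}$ with $a<\alpha<(1-\beta)/2$. Then A1($\epsilon$) implies A1 for any $\alpha_1\in(\alpha,(1-\beta)/2)$. Theorem 1 bounds the error below by $\exp(-Cn^{1-\alpha/2-a/2})$. Let $\alpha\uparrow(1-\beta)/2$.

(c) Take Example 1 with $\theta=0$, and fix $0<\alpha<(1-\beta)/2$. For a standard normal noise feature, $m$ times the sample energy has a continuous limit law. For the unbiased estimate, this is Theorem 12 of Gretton et al. (2012), and the plug-in estimate shifts the limit by a constant. There are at most three noise features, so their ratios are $O_P(1)$.

This model therefore satisfies A1 and A2 with arbitrarily small $\alpha_1$ and $\alpha_2$. Its perturbations in the proof of Theorem 1, with $\epsilon=n^{-\alpha}$, also satisfy A1 and A2. A method obeying (2) has SSP along those perturbations, so its error at $\theta=0$ is at least $\exp(-Cn^{1-\alpha/2})$. But (2), with $\alpha/8$ in place of $\alpha$, bounds this error by $O(\exp\{-b(n^{1-\alpha/4}-n^\beta)\})$. Since $1-\alpha/4>\beta$, this is a contradiction. ∎

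### A.3 Proofs for Section 3

We call the ratio at index $t$ the *true ratio*.

**Proof of Theorem 3.** Put $\epsilon_0=2\lambda\log d/m$, $u_0=\sqrt{\epsilon_0\mu}$ and $J=mu_0/(2\lambda)$. Then $J$ is the claimed exponent, and

$$
\log d=o(J),\qquad J=o(m\mu),\qquad u_0\to0,\qquad \mu/u_0=u_0/\epsilon_0\to\infty.
$$

Fix $0<\eta<1/4$, and take $C_0$ large in Lemma 1. Call a probability *negligible* if it is $o(e^{-CJ})$ for every $C$. By (4), $P[\Omega_\eta^c]$ is negligible.

*Upper bound on the error.* Put $v=(1-\eta)\epsilon_0$, and consider the grid points $u=2^{-j}v\ge C_0/m$ with $j\ge0$. By Lemma 1(a) and (c), a given noise energy lies in $[u,2u)$ with probability at least

$$
e^{-(1+\eta)mu/(2\lambda)}-e^{-(1-\eta)mu/\lambda}\ \ge\ \tfrac12d^{\eta^2-1}.
$$

By independence, each of these intervals is empty with probability at most $\exp(-d^{\eta^2}/4)$. There are at most $n$ intervals, and $d^{\eta^2}/n\to\infty$. So all are occupied, except with negligible probability.

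By (6), there is $c>0$ with $P[\widehat{\mathcal E}_k<c/m]\le1/4$ for every noise feature. By Hoeffding's inequality, fewer than $[d/2]$ noise energies are below $c/m$, except with negligible probability.

Assume these events, together with $\Omega_\eta$ and $M<(1-\eta)u_0$. The signals then lie above the noise, and the true ratio exceeds $\mu/u_0$. Every other ratio in the search range is of one of three kinds.

- A ratio of signals is at most $3R$.
- A noise ratio with denominator below $v$ is at most $\max\{4,4C_0/c\}$, since the next grid interval is occupied.
- Any other noise ratio is at most $M/v<u_0/\epsilon_0=\mu/u_0$.

Hence $\widehat S=S$ for large $n$. By Lemma 1(a), the error is at most $d\,e^{-(1-\eta)^2J}$ plus a negligible term.

*Lower bound on the error.* Consider the event that one specified noise energy is at least $(1+3\eta)u_0$ and all other noise energies are below $(1+2\eta)\epsilon_0$. The second requirement has probability at least $1-d^{1-(1-\eta)(1+2\eta)}$, which tends to 1. By independence and Lemma 1(c), the event has probability at least $\frac12e^{-(1+\eta)(1+3\eta)J}$.

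Suppose that this event and $\Omega_\eta$ occur and that $\widehat S=S$. The true ratio is then below $\mu/u_0$, while the ratio at index $t-1\ge[d/2]$ exceeds $u_0/\epsilon_0$. This contradicts the choice of $\widehat t$. So the error is at least $\frac12e^{-(1+\eta)(1+3\eta)J}-P[\Omega_\eta^c]$. Letting $\eta\downarrow0$ in both bounds completes the proof. ∎

The next lemma is the general form of the gap inequality. It uses a logarithmic Sobolev inequality with oscillations in place of derivatives, of the kind found in Götze, Sambale and Sinulis (2021). That such an inequality forces small sets to expand is a standard idea. Here it is applied to all cells of a partition at once.

**Lemma 2.** *Let $f_1,\dots,f_t$ be functions of $n$ independent variables, with $Ef_k\le0$. Suppose that changing the $i$-th variable changes each $f_k$ by at most $c_i$, where $\sum c_i^2\le4$. Put $c_*=\max c_i$ and $h=c_*\sum c_i$. Then, for $0\le a<b$,*

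$$
P\big[\max_kf_k\ge b\text{ and no }f_k\text{ lies in }(a,b)\big]\le\exp\Big\{1-\frac{b^2-a^2}{28+4h}\Big\}.
$$

**Proof.** Put $x=(a+b)/2$. Since $f_k\le\sum c_i$, we may assume that $x\le\sum c_i$. Then $c_*\le h/x$.

Let $\rho=\min_k|f_k-x|$, which has the same bounded differences as the $f_k$. For a nonempty index set $T$, let $\mathcal C_T$ be the event $\{k:f_k>x\}=T$. These events are disjoint. Applying the bounded differences inequality to any one $k\in T$ gives

$$
P[\mathcal C_T]\le e^{-x^2/2}.
$$

We need two facts about a bounded function $\psi\ge0$. First, Jensen's inequality gives

$$
\operatorname{Ent}(\psi^2)\ge E[\psi^2]\,\log\frac1{P[\psi\ne0]}. \tag{7}
$$

Second, let $\psi'$ be an independent copy of $\psi$, and let $\operatorname{osc}\psi=\sup\psi-\inf\psi$. Since $\log z\le z-1$,

$$
\operatorname{Ent}(\psi^2)\le\frac{\operatorname{Var}(\psi^2)}{E\psi^2}=\frac{E[(\psi-\psi')^2(\psi+\psi')^2]}{2E\psi^2}\le2(\operatorname{osc}\psi)^2. \tag{8}
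$$

The case $\psi=0$ almost surely is trivial in what follows.

Fix $r\ge0$, put $\ell=7/x$, and define

$$
\psi_T=\mathbf 1_{\mathcal C_T}\,\min\{1,\ (\rho-r-c_*)_+/\ell\}.
$$

Consider a fibre on which only the $i$-th variable varies. If $\psi_T$ is not identically zero there, some point of the fibre lies in $\mathcal C_T$ and has $\rho>r+c_*$. No $f_k$ can then cross $x$ along the fibre. So the whole fibre lies in $\mathcal C_T\cap\{\rho\ge r\}$, and $\psi_T$ oscillates on it by at most $c_i/\ell$. By (8),

$$
\operatorname{Ent}_i(\psi_T^2)\le2(c_i/\ell)^2\,\mathbf 1\{\mathcal C_T,\ \rho\ge r\}.
$$

Combining this with (7) and tensorization, we obtain

$$
\frac{x^2}2\,P[\mathcal C_T,\ \rho\ge r+c_*+\ell]\ \le\ \operatorname{Ent}(\psi_T^2)\ \le\ \frac8{\ell^2}\,P[\mathcal C_T,\ \rho\ge r].
$$

Now sum over all nonempty $T$. With $p(r)=P[\max_kf_k>x,\ \rho\ge r]$, this gives

$$
p\big(r+(7+h)/x\big)\le\tfrac{16}{49}\,p(r)\le e^{-1}p(r).
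$$

The probability in the lemma is at most $p((b-a)/2)$. Starting from $p(0)\le1$, apply the last inequality $[(b^2-a^2)/(28+4h)]$ times. ∎

**Proof of Theorem 4.** For the noise features, take $f_k=(2m\widehat{\mathcal E}_k)^{1/2}-\sqrt2$. Then $Ef_k\le0$, and $c_i$ is $2\sqrt m/n_1$ or $2\sqrt m/n_2$ according to the class. Thus $\sum c_i^2=4$ and $h=8m/\min\{n_1,n_2\}\le8$.

Put $u'=\max\{u,9/(2m)\}$. If $v\le u'$, the first bound exceeds 1. Otherwise take $a=\sqrt{2mu'}-\sqrt2$ and $b=\sqrt{2mv}-\sqrt2$. Then

$$
b^2-a^2\ge2m(v-u')(1-\sqrt2/3)\ge m(v-u)-9/2.
$$

Lemma 2 gives the first bound, since $e^{1+4.5/60}<3$.

If $L(\tau)\ge K$, there is $u\ge\tau$ such that $M\ge Ku$ and $(u,Ku)$ contains no noise energy. Put $q=2K/(K+1)\in(1,2)$ and $u_j=\tau q^j$. Some $j\ge0$ has $u\le u_j<qu$, and then $(u_j,(K+1)u_j/2)\subseteq(u,Ku)$. With $y=m\tau(K-1)/120$, the first bound yields

$$
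P[L(\tau)\ge K]\le3\sum_{j\ge0}e^{-yq^j}.
$$

If $y\ge1$, then $yq^j\ge y+j(q-1)$, so the right side is at most $6e^{-y}/(q-1)$. This is the claimed bound. If $y<1$, the claimed bound exceeds 1. ∎

**Proof of Theorem 5.** Let $\tau>0$ and $\max\{4\nu,\tau\}\le B<\mu/(6R)$. Put $K=\mu/(2B)$, so that $K>3R\ge3$. On the event $\Omega_{1/2}\cap\{M\le B\}\cap\{L(\tau)<K\}$, the true ratio is at least $K$ and every other ratio is smaller. By (4), (5) and Theorem 4, the rule with floor $\tau$ satisfies

$$
P[\widehat S\ne S]\le3s\,e^{-m\mu/144}+e^{-mB/4}+12\,e^{-m\tau\mu/(360B)}. \tag{9}
$$

(a) Put $\nu'=\nu+m^{-1}\log(2s)$, $B=\sqrt{\nu'\mu/R}$ and $\tau=m^{-1}\sqrt{B/\mu}$. Then $B/\nu'\to\infty$, $RB/\mu\to0$, $m\tau\to0$ and $m\tau\mu/B\to\infty$. So (9) applies for large $n$, and its right side tends to zero.

On $\Omega_{1/2}$, MarS agrees with the floored rule unless at least $[d/2]\ge d/3$ noise energies are below $\tau$. By Markov's inequality, this has probability at most $3\max_{k\notin S}P[\widehat{\mathcal E}_k<\tau]$, which tends to zero by (6).

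Finally, if $\log d=O(n^\beta)$, then $\nu'=O(n^{\beta-1})$. Assumption A1 therefore implies $\mu/(R\nu')\to\infty$.

(b) Use (9) with $\tau=1/m$ and $B=\max\{4\nu,\sqrt{\mu/m}\}=o(\mu)$. Here $mB\ge\Gamma$, $\mu/B\ge c\Gamma$, $\log s=o(m\mu)$ and $\Gamma\to\infty$.

(c) Let the jitter be uniform on $[0,\delta]$, where $8\gamma(\delta^2)\le n^{-2}$. It changes each $\widehat{\mathcal E}_k^{1/2}$ by at most $1/n$.

For a binary variable $W$, let $D(W)$ be $m$ times the squared difference of its two class means in the sample. Energy is a positive definite quadratic form in the difference of two laws on $\{0,1,2,3\}$. Hence, before jittering, the feature $2U+V_k$ has

$$
m\widehat{\mathcal E}_k\ge2c\max\{D(U),D(V_k)\}
$$

for a constant $c>0$ that depends only on $\gamma$.

A fair binary feature has sample energy $2\gamma(1)D(W)/m$ and eigenvalue $\gamma(1)/2$. By Lemma 1, $P[D(W)\ge y]=e^{-(2+o(1))y}$ whenever $y\to\infty$ and $y=o(m)$.

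Take $y=C_1\Gamma$ with $C_1>\max\{1,6/c^2\}$, so that $y\max\{y,\log d\}\ge C_1m\mu$. The following four events are independent.

1. $D(U)\ge4y$. This has probability $e^{-(8+o(1))y}$.
2. $\max_kD(V_k)\ge\frac14\log d$. This has probability tending to 1.
3. The unjittered feature $2U'+V'$ has sample energy at most $2/m$. By Markov's inequality, this has probability at least $1/2$.
4. The signal has sample energy at most $2\mu$. By (4), this has probability tending to 1.

Suppose that all four occur, that $n$ is large, and that $\widehat S=S$. The second noise group has floored energies at most $3/m$, and the first has energies at least $4cy/m$. The ratio between the groups is therefore at least $4cy/3$. Its index is $d-1-[d/4]$, which lies in the search range.

On the other hand, $mM\ge(c/4)\max\{y,\log d\}$. So the true ratio is at most

$$
\frac{8m\mu}{c\max\{y,\log d\}}\le\frac{8y}{cC_1}<\frac{4cy}3.
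$$

This contradicts $\widehat t=t$. The error is thus at least $\frac14e^{-(8+o(1))C_1\Gamma}$, which proves (c). ∎
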